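# Sharp Convergence Rates for Differential Optimization in Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the accuracy of explicit time stepping for differential optimization problems with bounded Lipschitz coefficients is studied. The objective is jointly convex, possibly nondifferentiable, and grows with order $q\ge1$ away from its minimizer over a compact convex set. A sharp time regularity estimate for the optimal decision is established. Furthermore, when the closed-loop field is one-sided Lipschitz, the worst-case error of $N$ steps is shown to be of exact order $N^{-1}$ for $q<2$, $N^{-1}\log N$ for $q=2$, and $N^{-q/(2q-2)}$ for $q>2$. The worst case is taken over all dimensions, with a fixed, sufficiently large bound on the constants of the problem. Dimension two suffices for $q\ne2$, while the examples for $q=2$ have dimension $O(\log N)$. Finally, for $q=2$ and equal steps, a worst-case lower bound of order $N^{-1}\sqrt{\log N}$ is obtained in dimension three.

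## 1. Introduction

Let $K\subset\mathbb R^m$ be nonempty, compact and convex, let $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex, and let $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$ be bounded and Lipschitz. Wang, Tao and Tang [12] introduced the differential optimization problem (DOP)

$$
\dot x(t)=f(x(t))+B(x(t))w(t),\qquad w(t)\in\operatorname*{argmin}_{w\in K}g(x(t),w),\qquad x(0)=x^0. \tag{1}
$$

We take the time interval to be $[0,1]$. Given a partition $0=t_0<\dots<t_N=1$ with steps $l_k=t_{k+1}-t_k$, the explicit algorithm is

$$
x^{k+1}=x^k+l_k\big(f(x^k)+B(x^k)w^k\big),\qquad w^k\in\operatorname*{argmin}_{w\in K}g(x^k,w). \tag{2}
$$

In [12], solutions of (1) are shown to exist without differentiability of $g$. Subsequential convergence of (2) with equal steps is studied there by the method of Pang and Stewart [8], but no rate is given. Stochastic problems of a related kind are treated in [7].

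The existence theorem of [12] assumes that $g$ is convex *jointly* in $(x,w)$, although its proof needs only continuity and convexity in $w$. We ask how far the joint convexity allows the conclusions to be improved. We use two standard conditions. The first is growth of order $q\ge1$ at the minimizer $S(x)$:

$$
g(x,w)\ge g(x,S(x))+\mu|w-S(x)|^q\qquad(w\in K). \tag{3}
$$

Strong convexity of $g(x,\cdot)$ gives $q=2$. The second, which ensures uniqueness, is a one-sided Lipschitz condition on the closed-loop field $F(x)=f(x)+B(x)S(x)$:

$$
\langle F(x)-F(\tilde x),x-\tilde x\rangle\le L|x-\tilde x|^2. \tag{4}
$$

The general theory of one-sided Lipschitz problems gives order $1/2$ for Euler-type schemes; see Donchev and Farkhi [5] and, recently, Cao and Saoud [3]. Under (3) the map $S$ is Hölder continuous with exponent $1/q$. Inserting this into the same energy argument gives order $q/(2q-1)$, which is $2/3$ in the strongly convex case. Order one is known for Lipschitz fields, under a strengthened one-sided Lipschitz condition [6], and for schemes that treat subgradients or normal cones implicitly [10, 2]. None of these structures is assumed here. For static problems, Ross and Witt Nyström [9] use a joint strong convexity condition to prove that $S$ is differentiable almost everywhere. Their result gives no estimate along a prescribed trajectory.

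We prove that, under (3) and (4), the worst-case error of (2) over the classes of Definition 2.1 (with the bound $M$ large enough) has exact order

$$
N^{-1}\quad(1\le q<2),\qquad N^{-1}\log N\quad(q=2),\qquad N^{-q/(2q-2)}\quad(q>2). \tag{5}
$$

Equal steps attain these orders, and no partition does better. The upper bounds rest on a gain of regularity that does not need (4): the decision $w(t)$ is smoother in the mean than the Hölder exponent of $S$ suggests. The main construction shows that the logarithm in (5) is necessary. It uses $O(\log N)$ variables, with all constants of the problem bounded independently of $N$.

Section 2 contains the definitions and three lemmas. Section 3 gives the regularity estimate, and Section 4 the error estimate. The matching lower bounds are proved in Section 5. Two examples in $\mathbb R^3$ follow in Section 6, and Section 7 concludes.

## 2. Preliminaries

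Norms are Euclidean or operator norms, and $\mathbb C$ is identified with $\mathbb R^2$. Positive constants $c,C$ depend only on $q$ and on the numbers $M$ or $A$ below. They never depend on the dimensions.

**Definition 2.1.** Let $q,M\ge1$. DOP (1) belongs to $\mathcal P_q(M)$ if there is $V\in(0,M]$ such that, on the closed ball $X$ with center $x^0$ and radius $V$, and for all $w\in K$:

(i) $|f(x)+B(x)w|\le V$, $|B(x)|\le M$ and $|w|\le M$;

(ii) $f$, $B$ and $g(\cdot,w)$ are $M$-Lipschitz;

(iii) condition (3) holds with $\mu=1/M$.

It belongs to $\mathcal D_q(M)$ if, in addition, (4) holds on $X$ with $L=M$.

Convex functions are locally Lipschitz, so every problem (1) satisfies (i) and (ii) for some $M$. Solutions and iterates stay in $X$. In $\mathcal D_q(M)$ the solution is unique by Gronwall's inequality, and we write
$$\mathcal E=\max_k|x^k-x(t_k)|.$$
For equal steps $l=1/N$, let $x^l$ be the piecewise linear interpolant of the iterates. Put $\bar x^l=x^k$ and $w^l=w^k$ on $[t_k,t_{k+1})$.

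Let $\Delta_\tau u(t)=u(t+\tau)-u(t)$. The norms $\|\Delta_\tau u\|_p$ and $\|\Delta_\tau^2u\|_p$ are taken in $L^p(0,1-\tau)$ and $L^p(0,1-2\tau)$. For $0<\tau\le1$ define

$$
\omega_q(\tau)=\begin{cases}\tau,&1\le q<2,\\ \tau(1+\log(1/\tau)),&q=2,\\ \tau^{1/(q-1)},&q>2.\end{cases}
$$

The function $\omega_q$ is increasing, and $\omega_q(\tau)/\tau$ is nonincreasing.

**Lemma 2.2.** *For a problem in $\mathcal P_q(M)$, the value function $\varphi(x)=g(x,S(x))$ is $M$-Lipschitz on $X$. For $x_-,x,x_+\in X$,*

$$
|S(x_-)-2S(x)+S(x_+)|^q\le2^{q-1}M\big(\varphi(x_-)-2\varphi(x)+\varphi(x_+)+M|x_--2x+x_+|\big). \tag{6}
$$

*In particular, $|S(x)-S(\tilde x)|^q\le2M^2|x-\tilde x|$ on $X$.*

**Proof.** The function $\varphi$ is a minimum of $M$-Lipschitz functions. Let $\bar x=(x_-+x_+)/2$ and $\bar w=(S(x_-)+S(x_+))/2\in K$. By (3) and joint convexity,
$$
\varphi(x)+M^{-1}|\bar w-S(x)|^q\le g(x,\bar w)\le\tfrac12\big(\varphi(x_-)+\varphi(x_+)\big)+M|x-\bar x|.
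$$
This is (6). For the last assertion take $x_-=x_+=\tilde x$. $\square$

The next two lemmas serve to construct examples. Baes, Diehl and Necoara [1] showed that continuous feedback laws can be obtained from jointly convex programs. We need a version that controls the constants in Definition 2.1.

Following the theory of delta-convex mappings [11], we say that $U$ is *controlled* by a convex function $\psi$ if $\psi+\langle v,U\rangle$ is convex whenever $|v|\le1$. When a point $x$ and a direction $u$ are fixed, primes denote derivatives along $x+tu$ at $t=0$. For $C^2$ maps, control means $|U''|\le\psi''$, and (4) means $\langle F',u\rangle\le L|u|^2$.

**Definition 2.3.** Let $q\ge2$ and $A\ge1$. A finite or countable sum $S=\sum_jS_j:\mathbb R^n\to\mathbb R^n$ is *$(q,A)$-admissible* if there are numbers $R_j\in(0,A]$ and a convex function $\psi$ such that:

(i) for each $r>0$, at most $A$ indices satisfy $R_j\in[r,2r]$;

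(ii) $|\psi(x)-\psi(0)|\le A(1+|x|^2)$;

(iii) $|S_j|\le AR_j$, and $R_j^{q-1}S_j$ is controlled by $\psi$.

We fix the following smooth maps, with the same radial profiles in every dimension.

- The radial function $\chi$ takes values in $[0,1]$, equals $1$ for $|z|\le3$, and vanishes for $|z|\ge4$. We put $\beta(z)=\chi(z)z$.
- For $k=0,1$, $\Gamma_k(z)=\theta_k(|z|)z/|z|$, where $\theta_k$ is nondecreasing and constant on $[5,\infty)$. We require $\theta_0(r)=r$ on $[0,4]$, $\theta_1=0$ on $[0,2]$, and $\dot\theta_1>0$ on $[3,4]$.

Thus $D\Gamma_k$ is positive semidefinite, and $D\Gamma_1\ge cI$ for $3\le|z|\le4$.

Put $h(z)=\sqrt{1+|z|^2}$ and $Q_z(u)=D^2h(z)[u,u]$. If $u_\parallel,u_\perp$ are the components of $u$ parallel and orthogonal to $z$, then $Q_z(u)=|u_\parallel|^2/h^3+|u_\perp|^2/h$. Each $U\in\{\chi,\beta,\Gamma_0,\Gamma_1\}$ satisfies

$$
|U|\le C,\qquad |DU(z)u|^2+|D^2U(z)[u,u]|\le CQ_z(u). \tag{7}
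$$

For $|z|\le5$, this follows from $Q_z(u)\ge c|u|^2$. For $|z|\ge5$, the first two derivatives of $z/|z|$ are bounded by $|u_\perp|/|z|$ and $(2|u_\parallel||u_\perp|+|u_\perp|^2)/|z|^2$, and Young's inequality gives (7).

**Lemma 2.4.** *Let $S$ be $(q,A)$-admissible and let $|f_0|,|x^0|\le1$. There is a problem in $\mathcal P_q(M)$, with $M$ depending only on $q$ and $A$, for which $m=n$, $f\equiv f_0$, $B\equiv I$, and the minimizer map is $S$. If $q=2$ and the sum is finite, then $g(x,\cdot)$ is strongly convex with a modulus depending only on $A$.*

**Proof.** Let $q^*=q/(q-1)$ and $\chi_j=\chi(v/R_j^{q-1})$. For a large constant $\Lambda$, define
$$
H(x,v)=\Lambda|v|^{q^*}+\sum_j\chi_j\langle v,S_j(x)\rangle .
$$
Summing geometric series gives
$$
\sum_j\chi_j\frac{|v|}{R_j^{q-1}}\le C_1,\qquad \sum_j(1-\chi_j)|v|\,|S_j|\le C|v|^{q^*}.
$$
By the first bound, $C_1\psi-H(\cdot,v)$ is convex for every $v$. Hence
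$$
g(x,w)=\sup_v\{\langle v,w\rangle+C_1\psi(x)-H(x,v)\}
$$
is jointly convex. By the second bound, $H(x,v)-\langle v,S(x)\rangle$ lies between two positive multiples of $|v|^{q^*}$ when $\Lambda$ is large. Therefore
$$
c|w-S(x)|^q\le g(x,w)-C_1\psi(x)\le C|w-S(x)|^q .
$$
We have $|S|\le C$. Let $K$ be a centered ball of fixed radius containing the range of $S$, and let $V$ be its radius plus one. Then $S(x)$ is the minimizer and (3) holds. For $w\in K$, the convex function $g(\cdot,w)$ has oscillation at most $C$ on the ball of radius $V+1$ about $x^0$. It is therefore $C$-Lipschitz on $X$.

Let $q=2$ and let the sum be finite. Only terms with $3R_j\le|v|\le4R_j$ contribute to the Hessian in $v$ of the sum in $H$, so this Hessian is bounded by $C$. For large $\Lambda$, the function $H(x,\cdot)$ is convex with a $C$-Lipschitz gradient. Its conjugate is then strongly convex. $\square$

The last lemma allows us to change the field near one trajectory. Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$.

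**Lemma 2.5.** *Let $P\ge1$ and $\rho=P^{-7}$. Let $\gamma(s)=(s,\xi(s))$, $s\in\mathbb R$, be smooth, with $|\xi|,|\dot\xi|\le1$ and $|\ddot\xi|,|\xi^{(3)}|\le P$. Put $d=y-\xi(s)$. Let $G$ be a smooth field on $\mathbb R^n$ and $\tilde G$ a smooth field on the tube $|d|<5\rho$. Assume that:*

*(i) $G-(1,0)$ is a finite $(2,A)$-admissible sum;*

*(ii) $\langle G',u\rangle\le A|u|^2$ and $\langle\tilde G',u\rangle\le A|u|^2$;*

*(iii) $G(\gamma)=\tilde G(\gamma)=\dot\gamma$, and the first two derivatives of $E=\tilde G-G$ are bounded by $P$ on the tube.*

*Then there is a problem in $\mathcal D_2(M)$ with $m=n$, $f\equiv(1,0)$, $B\equiv I$ and solution $x=\gamma$, whose closed-loop field equals $\tilde G$ for $|d|\le2\rho$. Its objective is strongly convex in $w$. The number $M$ and the modulus of convexity depend only on $A$.*

**Proof.** Put $\zeta=d/\rho$, $R_*=P^2\rho$, and
$$
S_*=\chi(\zeta)E-R_*(Dd)^{T}\Gamma_1(\zeta),\qquad F=G+S_*,
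$$
where the first term of $S_*$ is zero outside the tube. Then $F=\tilde G$ for $|d|\le2\rho$. On the tube $|E|\le5P\rho$, so $|S_*|\le CR_*$.

Differentiation gives
$$
\begin{aligned}
\langle F',u\rangle={}&(1-\chi)\langle G',u\rangle+\chi\langle\tilde G',u\rangle+\rho^{-1}(D\chi\,d')\langle E,u\rangle\\
&-P^2\langle D\Gamma_1d',d'\rangle-R_*\langle\Gamma_1,d''\rangle .
\end{aligned}
$$
The third term vanishes unless $3\le|\zeta|\le4$. There, the third and fourth terms add up to at most $CP|d'||u|-cP^2|d'|^2\le C|u|^2$. Elsewhere the fourth term is nonpositive. The last term is at most $CP^3\rho|u|^2$. Thus $F$ satisfies (4) with $L=C$.

Write $Q=Q_\zeta(d')$. By (7), for $U=\chi$ or $\Gamma_1$,
$$
|U(\zeta)'|\le C\sqrt Q/\rho,\qquad |U(\zeta)''|\le C\big(Q/\rho^2+P|u|^2/\rho\big).
$$
The factors $E$ and $R_*(Dd)^T$ have size at most $CR_*$, and their first two derivatives are bounded by $P$. The product rule yields
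$$
R_*|S_*''|\le C\big(P^4Q+P^3|u|\sqrt Q+P^5\rho|u|^2\big)\le C(P^6Q+|u|^2).
$$
The function $\psi_*=|x|^2+P^6\rho^2h(\zeta)$ satisfies
$$\psi_*''\ge2|u|^2+P^6Q-P^7\rho|u|^2=P^6Q+|u|^2,$$
and its second summand is $2$-Lipschitz. Hence $C\psi_*$ controls $R_*S_*$, and $F-(1,0)$ is $(2,C)$-admissible. Lemma 2.4, with $x^0=\gamma(0)$, completes the proof. $\square$

## 3. Regularity of the solution for DOP

Along a trajectory, the second differences of $\varphi$ in (6) telescope. The second differences of the state are bounded by first differences of the decision. We close this loop by the dyadic argument behind Marchaud's inequality [4].

**Theorem 3.1.** *Let DOP (1) belong to $\mathcal P_q(M)$, let $p=\max\{q,2\}$, and let $0<\tau\le1$. Every solution satisfies*
$$
\|\Delta_\tau w\|_p+\|\Delta_\tau\dot x\|_p\le C\omega_q(\tau).
$$
*The algorithm with equal steps satisfies*
$$
\|\Delta_\tau w^l\|_p+\|\Delta_\tau\dot x^l\|_p\le C\omega_q(\max\{\tau,l\}).
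$$

**Proof.** We treat both cases together. In the first, let $z=x$ and $\sigma(t)=t$. In the second, let $z=\bar x^l$ and $\sigma(t)=l\lfloor t/l\rfloor$, and assume for now that $\tau$ is a multiple of $l$. Write $w=S\circ z$ and $v=F\circ z$. Then $\Delta_\tau z(t)=\int_{\sigma(t)}^{\sigma(t)+\tau}v$, and Lemma 2.2 gives

$$
|\Delta_\tau z|\le M\tau,\qquad|\Delta_\tau w|\le C\tau^{1/q},\qquad|\Delta_\tau v|\le C(\tau+|\Delta_\tau w|). \tag{8}
$$

Put $b(\tau)=\max\{1,\tau^{-1}\|\Delta_\tau w\|_p\}$. For $\tau>1/2$ we have $b(\tau)\le4M$. For $\tau\le1/2$,
$$
\int_0^{1-2\tau}\Delta_\tau^2(\varphi\circ z)=\int_{1-2\tau}^{1-\tau}\Delta_\tau(\varphi\circ z)-\int_0^\tau\Delta_\tau(\varphi\circ z)\le2M^2\tau^2 .
$$
Also $\Delta^2_\tau z(t)=\int_{\sigma(t)}^{\sigma(t)+\tau}\Delta_\tau v$. Fubini's theorem and (8) give $\|\Delta_\tau^2z\|_1\le\tau\|\Delta_\tau v\|_1\le C\tau^2b(\tau)$. Integrating (6), we obtain

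$$
\|\Delta_\tau^2w\|_q^q\le C\tau^2b(\tau). \tag{9}
$$

*Case $q>2$.* Use $2\Delta_\tau w=\Delta_{2\tau}w-\Delta_\tau^2w$ on $(0,1-2\tau)$, and (8) on the remaining interval of length $\tau$. By (9),
$$
b(\tau)\le b(2\tau)+C\tau^{2/q-1}b(\tau)^{1/q}.
$$
It follows that $b(\tau)^{1-1/q}\le b(2\tau)^{1-1/q}+C\tau^{2/q-1}$. Indeed, this is trivial if $b(\tau)\le b(2\tau)$, and otherwise we divide by $b(\tau)^{1/q}$. Iterating until the shift exceeds $1/2$ gives $b(\tau)^{1-1/q}\le C\tau^{2/q-1}$. Thus $\tau b(\tau)\le C\tau^{1/(q-1)}$.

*Case $q\le2$.* By (8) and (9), $\|\Delta_\tau^2w\|_2^2\le C\tau^{1+2/q}b(\tau)$. Integrate the identity
$$
2|\Delta_\tau w(t)|^2+2|\Delta_\tau w(t+\tau)|^2=|\Delta_{2\tau}w(t)|^2+|\Delta_\tau^2w(t)|^2
$$
over $(0,1-2\tau)$. By (8), the left side differs from $4\|\Delta_\tau w\|_2^2$ by at most $C\tau^{1+2/q}$. Hence $b(\tau)^2\le b(2\tau)^2+C\tau^{2/q-1}b(\tau)$, and so
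$$
b(\tau)\le b(2\tau)+C\tau^{2/q-1}.
$$
Iteration gives $b(\tau)\le C$ for $q<2$ and $b(\tau)\le C(1+\log(1/\tau))$ for $q=2$.

The bounds for $v$ follow from (8). Finally, let $kl<\tau<(k+1)l$ in the discrete case. Then $z(t+\tau)$ equals $z(t+kl)$ or $z(t+(k+1)l)$, so the bounds for these two shifts give the bound for $\tau$. $\square$

For $q>1$ the theorem fails without joint convexity. With $f=1$, $B=0$, $x^0=0$, a large interval $K$ and $g(x,w)=|w-W(x)|^q$, the decision is $w(t)=W(t)$. Here $W$ may be any bounded continuous function, but then $g$ need not be Lipschitz in $x$. To keep that property as well, let $W$ be a Weierstrass function of exponent $1/q$ and use instead
$$g(x,w)=\inf_{\tilde x}\{|w-W(\tilde x)|^q+|x-\tilde x|\}.$$
This function is $1$-Lipschitz in $x$ and lies between $c|w-W(x)|^q$ and $|w-W(x)|^q$. So conditions (i)–(iii) of Definition 2.1 hold, while the $L^2$ modulus of $w$ is of order $\tau^{1/q}$.

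## 4. Error analysis of the algorithm for DOP

**Theorem 4.1.** *Let DOP (1) belong to $\mathcal D_q(M)$. The algorithm with equal steps $l=1/N$ satisfies*
$$
\max_{0\le t\le1}|x^l(t)-x(t)|\le C\sqrt l\,\omega_q(\sqrt l).
$$
*Thus the orders in (5) are upper bounds, with constants independent of $n$ and $m$.*

**Proof.** Put $\tau=\sqrt l$, $\omega=\omega_q(\tau)$ and $\delta=\tau\omega$. The definition of $\omega_q$ gives

$$
\tau\le\omega,\qquad\omega_q(l)\le\omega^2,\qquad\tau^{1+2/q}\le\omega^2. \tag{10}
$$

Let $u_I$ denote the mean of a function $u$ over an interval $I$. We have $\int_I|u-u_I|^2=(2|I|)^{-1}\iint_{I\times I}|u(t)-u(s)|^2$. For disjoint intervals of a common length $r$, it follows that

$$
\sum_I\int_I|u-u_I|^2\le\sup_{0<\sigma\le r}\|\Delta_\sigma u\|_2^2. \tag{11}
$$

Write $e=x^l-x$, $v=\dot x^l=F(\bar x^l)$, and $\theta(t)=t-t_k$ on $[t_k,t_{k+1})$. Since $e=\bar x^l-x+\theta v$, condition (4) gives

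$$
\frac12\frac{d}{dt}|e|^2\le C|e|^2+Cl^2+\Big(\theta-\frac l2\Big)\langle\dot e,v\rangle+\frac l2\langle\dot e,v\rangle . \tag{12}
$$

Fix $t\in[0,1]$. On a full cell $I$ of the partition, $v$ is constant and $\theta-l/2$ has mean zero. Therefore
$$
\int_I(\theta-l/2)\langle\dot e,v\rangle=-\int_I(\theta-l/2)\langle\dot x-(\dot x)_I,v\rangle .
$$
By (11) and Theorem 3.1, the full cells in $[0,t]$ contribute at most $Cl\omega_q(l)$. An incomplete cell contributes at most $Cl^2$. Both are at most $C\delta^2$ by (10).

For the last term of (12), divide $[0,t]$ into blocks of length $\tau$, the last one possibly shorter. Let $\Pi$ be averaging over these blocks. Then
$$
\int_0^t\langle\dot e,v\rangle=\int_0^t\langle\dot e-\Pi\dot e,v-\Pi v\rangle+\int_0^t\langle\dot e,\Pi v\rangle .
$$
On the short block, $v$ and $\dot x$ have oscillation at most $C\tau^{1/q}$ by Lemma 2.2. On the other blocks we use (11) and Theorem 3.1. The first integral on the right is thus at most $C(\omega^2+\tau^{1+2/q})\le C\omega^2$.

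The jumps of $\Pi v$ between full blocks add up to at most $\|\Delta_\tau v\|_1/\tau\le C\omega/\tau$. The remaining jump is at most $2M$. Summation by parts bounds the second integral by $C\|e\|_\infty\omega/\tau$.

Integrating (12) now gives
$$
|e(t)|^2\le C\int_0^t|e|^2+C\delta^2+C\delta\|e\|_\infty .
$$
By Gronwall's inequality, $\|e\|_\infty^2\le C(\delta^2+\delta\|e\|_\infty)$. Hence $\|e\|_\infty\le C\delta$. $\square$

## 5. Lower bounds for DOP

We show that Theorems 3.1 and 4.1 are sharp. Fast rotations are a classical source of such bounds for monotone equations; compare [10]. For $\dot y=i\Omega y$ and any partition with $N$ steps, the Euler iterates satisfy

$$
|y^N|^2=|y^0|^2\prod_k(1+l_k^2\Omega^2)\ge|y^0|^2(1+\Omega^2/N). \tag{13}
$$

The task is to obtain sufficiently large rotations from a jointly convex objective.

**Theorem 5.1.** *Let $q\ge1$ and $q\neq2$. There are $M,c>0$, depending only on $q$, with the following properties.*

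*(i) For every $N$, some problem in $\mathcal D_q(M)$ with $n=m\le2$ has $\mathcal E\ge cN^{-1/2}\omega_q(N^{-1/2})$ on every partition with $N$ steps.*

*(ii) For every $\tau\in(0,1/2]$, some problem in $\mathcal D_q(M)$ with $n=m\le2$ has $|\Delta_\tau w(t)|\ge c\omega_q(\tau)$ for all $t\in[0,1-\tau]$.*

**Proof.** For $q<2$, take $K=[-1,1]$, $f=0$, $B=1$, $x^0=1$ and $g(x,w)=|w+x|$. This problem belongs to $\mathcal D_q(2)$, and $x(t)=-w(t)=\exp(-t)$. Moreover,
$$x^N=\prod_k(1-l_k)\le(1-1/N)^N\le\exp\big(-1-1/(2N)\big).$$
Both claims follow.

Let $q>2$. On $\mathbb C$, define $\Theta=i\beta-\Lambda\Gamma_1$. For a large absolute constant $\Lambda$,
$$
\langle D\Theta(z)u,u\rangle=(D\chi(z)u)\langle iz,u\rangle-\Lambda\langle D\Gamma_1(z)u,u\rangle\le0 .
$$
Also $\Theta(z)=iz$ for $|z|\le2$. Given $\Omega\ge1$, put
$$R=\Omega^{-1/(q-1)},\qquad r=R^q=R/\Omega,\qquad S(x)=R\,\Theta(x/r).$$
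By (7), $R^{q-1}S$ is controlled by the $C$-Lipschitz function $Crh(x/r)$. Lemma 2.4, with $f_0=0$ and $x^0=r$, gives a problem in $\mathcal D_q(M)$. Its solution is $x(t)=r\exp(i\Omega t)$, $w(t)=iR\exp(i\Omega t)$.

Taking $\Omega=1/\tau$ proves (ii). For (i), take $\Omega=\sqrt N$. If some iterate has modulus greater than $2r$, then $\mathcal E\ge r$. Otherwise (13) applies and $\mathcal E\ge(\sqrt2-1)r$. Since $r=N^{-q/(2q-2)}$, this proves (i). $\square$

For $q=2$ this construction gives only $N^{-1}$. To gain the logarithm we use a chain of $J$ oscillators. Each is driven by a frequency-doubled signal built from the preceding ones. The accelerations grow along the chain to about $\sqrt J$, so the whole acceleration vector has length about $J$.

**Theorem 5.2.** *There are absolute constants $M,c,N_0$ such that, for every $N\ge N_0$, some problem in $\mathcal D_2(M)$ with $n=m\le\log_2N$ has the following properties.*

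*(i) The functions $g(x,\cdot)$ are strongly convex with modulus $c$.*

*(ii) $\mathcal E\ge cN^{-1}\log N$ on every partition with $N$ steps.*

*(iii) $|\Delta_\tau w(t)|\ge c\tau\log N$ for $0<\tau\le1/N$ and $t\in[0,1-\tau]$.*

Taking $N=\lfloor1/\tau\rfloor$ in (iii) shows that the modulus $\omega_2$ in Theorem 3.1 is sharp.

**Proof.** *Step 1. Parameters.* Let $J=\lfloor(\log_2N)/29\rfloor$, which we may assume large, and let $\varepsilon=J^{-1/2}$. All constants below are independent of $J$. For $1\le j\le J$, put
$$
\Omega_j=J2^j,\quad a_j=(1+j\varepsilon^{3/2})^2,\quad R_j=\frac{a_j}{\Omega_j},\quad r_j=\frac{a_j}{\Omega_j^2},\quad\lambda_j=\frac{\varepsilon}{R_j},\quad\sigma_j=\frac{R_j^2}{\varepsilon}.
$$
For $j<J$, put $b_j=2R_{j+1}-R_j=(a_{j+1}-a_j)/\Omega_j$.

We have $1\le a_j\le4/\varepsilon$ and $0<a_{j+1}-a_j\le3\varepsilon^{3/2}\sqrt{a_j}$. Consequently $r_j\le\sigma_j$ and

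$$
\frac12\le\frac{R_{j+1}}{R_j}\le\frac34,\qquad\frac{b_j}{r_j}\le3\varepsilon\sqrt{\frac{\varepsilon}{r_j}}\le6\lambda_j,\qquad\sum_j\frac1{\lambda_j}\le4. \tag{14}
$$

Moreover,

$$
\sum_ja_j^2\ge J^{-3}\sum_jj^4\ge J^2/5. \tag{15}
$$

The state is $x=(s,y_1,\dots,y_J)\in\mathbb R\times\mathbb C^J$. The intended trajectory is $\gamma(s)=(s,\xi(s))$, where $\xi_j(s)=r_j\exp(i\Omega_js)$.

*Step 2. The driving signals.* Let $T(z)=z^2/(1+|z|^2)$. The singular values of $DT(z)$ are $2|z|/(1+|z|^2)^2$ and $2|z|/(1+|z|^2)$. Thus $|T|\le1$ and $|DT|\le1$. Also $|D^2T|\le C$. Define functions of $x$ by
$$
Z_1=R_1\exp(i\Omega_1s),\qquad Y_j=Z_j+b_j\beta(y_j/r_j),\qquad Z_{j+1}=2R_{j+1}T\Big(\frac{Y_j}{2R_{j+1}}\Big).
$$
Then $|Z_j|\le2R_j$. On $\gamma$, induction gives $Y_j=2R_{j+1}\exp(i\Omega_js)$ and $Z_j=R_j\exp(i\Omega_js)=\Omega_j\xi_j$.

Consider the convex function
$$
\psi(x)=s^2+\varepsilon\sum_j\big(r_jh(y_j/r_j)+\sigma_jh(y_j/\sigma_j)\big).
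$$
The function $\psi-s^2$ is $2$-Lipschitz, because its gradient has $J$ orthogonal blocks of length at most $2\varepsilon$.

Fix $x$ and a direction $u=(u_0,u_1,\dots,u_J)$, and put $W=\psi''$. Let
$$\tilde u_j=|u_j|\mathbf 1_{\{|y_j|\le4r_j\}},\qquad \hat u_j=|u_j|\mathbf 1_{\{|y_j|\le4\sigma_j\}}.$$
Then $\tilde u_j\le\hat u_j$, and

$$
u_0^2+\sum_j\frac{\varepsilon}{r_j}\tilde u_j^2\le CW,\qquad\frac{Q_{y_j/\sigma_j}(u_j)}{\sigma_j^2}\le\frac{W}{R_j^2}. \tag{16}
$$

We have $|Z_1'|\le4|u_0|$ and $|Z_{j+1}'|\le|Y_j'|\le|Z_j'|+C(b_j/r_j)\tilde u_j$. The two bounds for $b_j/r_j$ in (14) give, respectively,

$$
|Y_j'|,|Z_j'|\le C\sqrt W,\qquad|Z_j'|\le4|u_0|+C\sum_{k<j}\lambda_k\hat u_k. \tag{17}
$$

For the first of these we used (16), the Cauchy–Schwarz inequality and $\varepsilon\sqrt J=1$.

Next, $|Z_1''|=a_1^2u_0^2/R_1\le CW/R_1$. Since $b_j/r_j^2\le6\varepsilon/(r_jR_j)$,
$$
|Z_{j+1}''|\le|Z_j''|+C\frac{b_j}{r_j^2}\tilde u_j^2+C\frac{|Y_j'|^2}{R_{j+1}}\le|Z_j''|+\frac{CW}{R_{j+1}}.
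$$
The numbers $R_j$ decrease geometrically, so

$$
|Z_j''|\le CW/R_j. \tag{18}
$$

*Step 3. A damped field with trajectory $\gamma$.* Let $\Lambda$ be an absolute constant chosen below, and assume $J\ge\Lambda^2$. Define $G=(1,G_1,\dots,G_J)$ by
$$
G_j=\Big(i+\frac{\Lambda\lambda_j}{\Omega_j}\Big)\chi(y_j/\sigma_j)Z_j-\Lambda R_j\Gamma_0(y_j/\sigma_j).
$$
The coefficient in parentheses has modulus at most $2$. Since $R_j/\sigma_j=\lambda_j$, we have $G_j(\gamma)=i\Omega_j\xi_j$. Thus $G(\gamma)=\dot\gamma$.

Recall that $D\Gamma_0=I$ on the support of $\chi$ and $D\Gamma_0\ge0$ everywhere. With $C$ independent of $\Lambda$, it follows that
$$
\langle G_j',u_j\rangle\le2\hat u_j|Z_j'|+(C-\Lambda)\lambda_j\hat u_j^2 .
$$
By (14),
$$
8|u_0|\sum_j\hat u_j\le\sum_j\lambda_j\hat u_j^2+64u_0^2,
$$
$$
\sum_{k<j}\lambda_k\hat u_k\hat u_j\le\sum_{k<j}\Big(\frac34\Big)^{(j-k)/2}\sqrt{\lambda_k}\,\hat u_k\sqrt{\lambda_j}\,\hat u_j\le C\sum_j\lambda_j\hat u_j^2 .
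$$
Using the second bound in (17) and fixing $\Lambda$ large, we obtain $\langle G',u\rangle\le64|u|^2$.

By (7) and (16), the first and second derivatives of $\chi(y_j/\sigma_j)$ and $\Gamma_0(y_j/\sigma_j)$ are at most $C\sqrt W/R_j$ and $CW/R_j^2$. Together with (17) and (18), this gives

$$
|G_j|\le CR_j,\qquad|G_j'|\le C\sqrt W,\qquad R_j|G_j''|\le CW. \tag{19}
$$

Hence $G-(1,0)$, written as the sum of its $J$ blocks, is $(2,C)$-admissible with control function $C\psi$.

*Step 4. Removing the damping near $\gamma$.* Let $\tilde G(x)=(1,i\Omega_1y_1,\dots,i\Omega_Jy_J)$. Then $\tilde G(\gamma)=\dot\gamma$ and $\langle\tilde G',u\rangle=0$. For large $J$, $|\xi|,|\dot\xi|\le1$.

We have $W\le C\Omega_J^2|u|^2$ and $1/R_j\le\Omega_J$. By (19), the first two derivatives of $\tilde G-G$ are bounded by $CJ\Omega_J^3\le16^J$. The same bound holds for $\ddot\xi$ and $\xi^{(3)}$. So Lemma 2.5 applies with $P=16^J$ and $\rho=2^{-28J}$. It gives a problem in $\mathcal D_2(M)$ that satisfies (i), with $n=m=2J+1$.

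*Step 5. The lower bounds.* Since $N\ge2^{29J}$, we have $\rho\ge J/N$ and $\Omega_J^2\le N$. If $\mathcal E>2\rho$, then (ii) holds.

Otherwise, induction shows that $s^k=t_k$ and that every iterate lies in the tube $|d|\le2\rho$, where the field is $\tilde G$. Apply (13) to each coordinate, and use $\sqrt{1+t}\ge1+t/3$ on $[0,1]$. This gives $|y_j^N|-r_j\ge a_j/(3N)$. By (15), $\mathcal E\ge J/(7N)$, which proves (ii).

Finally, $w=(0,\dot\xi)$. For $\tau\le1/N$ we have $\Omega_j\tau\le1$, and so
$$
|\Delta_\tau w|^2=\sum_jR_j^2|\exp(i\Omega_j\tau)-1|^2\ge c\tau^2\sum_ja_j^2\ge c\tau^2J^2 .
$$
This proves (iii). $\square$

## 6. Examples

Both examples have state $x=(s,y)\in\mathbb R\times\mathbb C$, with $n=m=3$, $f\equiv(1,0)$ and $B\equiv I$. The first shows that, for $q>2$, the exponent cannot be improved even for one fixed problem.

**Example 6.1.** *Let $q>2$ and let $\eta_N>0$ tend to zero. There is one problem in $\mathcal D_q(M)$, with $M$ depending only on $q$, whose error with $N$ equal steps is at least $\eta_NN^{-q/(2q-2)}$ for infinitely many $N$.*

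**Proof.** Choose disjoint closed intervals $I_1<I_2<\cdots$ in $(0,1)$. Let $\vartheta_j\ge0$ be smooth, supported in $I_j$, with integral $1$. Let $m_j\ge1$ bound $\vartheta_j$ and its first two derivatives, and define $\delta_j$ by $m_j^q\delta_j^{q-1}=2^{-j}$. For large $\Omega_j\in2\pi\mathbb N$, put
$$
r_j=\delta_j\Omega_j^{-q/(q-1)},\qquad R_j=m_j\Omega_jr_j,\qquad S_j=\big(0,\ \Omega_jr_j\vartheta_j(s)\Theta(1+y/r_j)\big),
$$
with $\Theta$ as in the proof of Theorem 5.1. Choose the $\Omega_j$ successively, so large that $R_1\le1$ and $R_{j+1}\le R_j/2$.

We have $|S_j|\le CR_j$ and $\langle S_j',u\rangle\le CR_j|u|^2$. By (7), $R_j^{q-1}S_j$ is controlled by $CR_j^q\big(s^2+h(1+y/r_j)\big)$. Since $R_j^q/r_j=2^{-j}$, the sum of these control functions satisfies Definition 2.3(ii). Lemma 2.4, with $S=\sum_jS_j$ and $x^0=0$, gives a problem in $\mathcal D_q(M)$.

Its solution has $s=t$. Outside the intervals $y=0$, and on $I_j$ we have $y+r_j=r_j\exp\big(i\Omega_j\int_0^t\vartheta_j\big)$.

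Take $N=\lfloor\Omega_j^2/2\rfloor$ and suppose $\mathcal E\le r_j/10$. At the nodes in $I_j$, the number $|y^k+r_j|$ then lies in $[0.9r_j,1.1r_j]$. Each step from such a node multiplies its square by at least $1+2l\vartheta_j(t_k)^2$. Since $\int\vartheta_j^2\ge1$, the product of these factors from the first to the last node in $I_j$ exceeds $2$ when $\Omega_j$ is large. This contradicts $(1.1/0.9)^2<2$.

Hence $\mathcal E>r_j/10\ge c\delta_jN^{-q/(2q-2)}$. It remains to take $\Omega_j$ so large that $\eta_N\le c\delta_j$. $\square$

The second example shows that, for $q=2$, a uniform first-order estimate already fails in dimension three.

**Example 6.2.** *There are absolute constants $M,c>0$ such that, for every large $N$, some problem in $\mathcal D_2(M)$ with $n=m=3$ and strongly convex $g(x,\cdot)$ has error $\mathcal E\ge cN^{-1}\sqrt{\log N}$ with $N$ equal steps.*

**Proof.** For a large integer $J$ and $1\le j\le J$, put $\Omega_j=2\pi2^{J+j}$ and $R_j=1/\Omega_j$. Let $\xi(s)=\sum_jR_j^2\cos\Omega_js$ and $\gamma=(s,\xi)$. Then $|\xi|\le R_J$, $|\dot\xi|\le2^{-J}$ and $|\ddot\xi|\le J$.

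Orthogonality gives $\int_0^1\ddot\xi^2=J/2$ and $\int_0^1\ddot\xi^4\le\int_0^1|\sum_j\exp(i\Omega_js)|^4\le2J^2$. By Hölder's inequality,

$$
\int_0^1|\ddot\xi|\ge\sqrt J/4. \tag{20}
$$

Define $G=(1,\sum_jG_j)$, where
$$
G_j=\chi(y/R_j)\big(-R_j\sin\Omega_js+J^2R_j^2\cos\Omega_js\big)-JR_j\Gamma_0(y/R_j).
$$
Then $G(\gamma)=\dot\gamma$. Let $u=(u_0,u_1)$. The quantity $\langle G_j',u_1\rangle$ is nonpositive for $|y|>4R_j$. Otherwise it is at most $2|u_0||u_1|+(C-J)|u_1|^2\le Cu_0^2/J$. Thus $\langle G',u\rangle\le C|u|^2$.

To check admissibility, assign the numbers $R_j$ and $JR_j$ to the two terms of $G_j$. After multiplication by these numbers, the terms are controlled by $C|x|^2$ and $CJ^2R_j^2h(y/R_j)$, respectively. The latter functions have Lipschitz constants with sum $CJ^2\sum_jR_j\le C$. Hence $G-(1,0)$ is $(2,C)$-admissible.

Near $\gamma$ we use a field that twists so as to follow the sign of the curvature. In real coordinates, put
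$$
\mathbf t=\frac{\dot\gamma}{|\dot\gamma|},\qquad\mathbf n=\frac{(-\dot\xi,1,0)}{|\dot\gamma|},\qquad\kappa=\frac{\ddot\xi}{|\dot\gamma|},\qquad\nu=\frac{\kappa\mathbf n+(0,0,1)}{\sqrt{1+\kappa^2}}.
$$
Let $\mathcal O(s)$ be the orthogonal matrix with columns $\mathbf t,\nu,\mathbf t\times\nu$. Put $\alpha=\frac{d}{ds}\log|\dot\gamma|$ and $\mathcal A=\dot{\mathcal O}\mathcal O^T+\alpha I$. Then $|\alpha|\le1$, the matrix $\mathcal A-\alpha I$ is skew, and

$$
\mathcal A\dot\gamma=\ddot\gamma,\qquad\dot\nu+\mathcal A^T\nu=\alpha\nu,\qquad\langle\nu,\ddot\gamma\rangle=\frac{\kappa^2}{\sqrt{1+\kappa^2}}\ge\frac{|\ddot\xi|}2-1. \tag{21}
$$

Define $\tilde G(x)=\dot\gamma(s)+\mathcal A(s)(x-\gamma(s))$. By (21), $\tilde G'=\mathcal Au+u_0\dot{\mathcal A}(x-\gamma(s))$.

There is an absolute constant $C_1\ge1$ such that $P=2^{C_1J}$ bounds $\ddot\gamma$, $\gamma^{(3)}$ and $\mathcal A$, as well as the first two derivatives of $\nu$, $\mathcal A$, $\tilde G$ and $\tilde G-G$ for $|d|\le1$. With $\rho=P^{-7}$, we get $\langle\tilde G',u\rangle\le(1+5P\rho)|u|^2$ for $|d|<5\rho$. So Lemma 2.5 applies.

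Take $J=\lfloor(\log_2N)/(8C_1)\rfloor$, so that $l\le P^{-8}$. If $\mathcal E\ge\rho$, then $\mathcal E\ge Pl\ge l\sqrt J$ and we are done.

Otherwise let $e_k=x^k-\gamma(t_k)$. The ball of radius $\rho$ about $\gamma(t_k)$ lies in the tube $|d|\le2\rho$. Taylor's formula gives
$$
e_{k+1}=e_k+l\mathcal A(t_k)e_k-\tfrac12l^2\ddot\gamma(t_k)+O(Pl\mathcal E^2+Pl^3).
$$
Also $\nu(t_{k+1})=\nu(t_k)+l\dot\nu(t_k)+O(Pl^2)$. Using (21), $P\mathcal E\le1$ and $P^2l\le1$, we obtain
$$
\langle\nu(t_{k+1}),e_{k+1}\rangle-\langle\nu(t_k),e_k\rangle=-\tfrac12l^2\langle\nu,\ddot\gamma\rangle(t_k)+O(l\mathcal E+l^2).
$$
Summation over $k$ and (21) give $l^2\sum_k|\ddot\xi(t_k)|\le C(\mathcal E+l)$. The Riemann sum $l\sum_k|\ddot\xi(t_k)|$ differs from the integral in (20) by at most $Pl\le1$. Therefore $\mathcal E\ge cl\sqrt J$ for large $J$. $\square$

## 7. Conclusions

For jointly convex objectives with growth of order $q$, the sharp dimension-free modulus of the optimal decision in $L^{\max\{q,2\}}$ has been found. Under the one-sided Lipschitz condition (4), the exact worst-case order of the algorithm of [12] is given by (5), and unequal steps cannot improve it. For $q\ne2$ these results are sharp in the plane.

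For $q=2$, sharpness of the full logarithm has been proved only when the dimension may grow like $\log N$. In dimension three, the worst-case error with equal steps lies between constant multiples of $N^{-1}\sqrt{\log N}$ and $N^{-1}\log N$. The exact power of the logarithm in a fixed dimension is left open.
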